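\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bo}{\beta^{o}}
\newcommand{\bX}{\bar X}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Limit Theorem for Censored Quantile Regression with Time-Dependent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorfine, Goldberg and Ritov proposed a Kaplan--Meier weighted estimator for quantile regression with time-dependent covariates. Their main theorem states that it is strongly consistent and asymptotically normal. We give a short proof that needs no Donsker theorem and quotes no limit theorem for the Kaplan--Meier estimator. It rests on two observations: a shift of the intercept bounds the effect of any change in the coefficients, and the weights satisfy an exact martingale identity. The printed theorem contains errors in its formulas and omits conditions on which its proof relies. We correct the statement, show that the changes are needed, and prove all three conclusions. The censoring survival function need not be bounded away from zero.
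\end{abstract}

\noindent\emph{Keywords:} quantile regression; time-dependent covariates; Kaplan--Meier weights; redistribution to the right.

\section{Introduction}

Regression quantiles \citep{KB78} allow a covariate to act differently on short and on long lifetimes, and several methods are available for fitting them to right-censored data \citep[among others]{YJW95,Portnoy03,PH08}. \citet{GGR}, henceforth GGR, extended the approach to covariates that vary over time, using the time change of \citet{RT92}. Their estimator minimizes the norm of an instrumental-variable estimating function with Kaplan--Meier weights, and their Theorem~1 describes its large-sample behavior. We refer throughout to the arXiv version of their paper.

A proof of this theorem faces two difficulties. The estimating function is a step function of the coefficients, in general with no convex criterion behind it, and the weights are dependent and unstable in the right tail. The argument of GGR, the only one we know of for this model, invokes a Donsker theorem, an almost sure rate and an asymptotic representation for the Kaplan--Meier estimator, a uniform law of large numbers for derivatives, and the inverse function theorem. Even so, it leaves the right tail untreated and asserts the local linearity of the estimating function without proof. For a related estimator with time-invariant covariates, \citet{BTV22} impose a condition that keeps the analysis away from the tail.

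Averages with Kaplan--Meier weights have a literature of their own. \citet{Stute93,Stute96} proved a strong law and a central limit theorem for them in the presence of covariates. \citet{Gill83} and \citet{Akritas00} treated the whole time axis by martingale methods, and their work is the closest to our handling of the weights. We use none of these theorems, but we borrow several ideas. The description of the weights by redistribution is due to \citet{Efron67}; see \citet{SB23} for its relation to inverse weighting, and \citet{Mao26} for related exact identities. The form of the influence function comes from \citet{RR92}; see also \citet{BT02}. Our moment bound for the weights is a variant of an inequality of \citet{Yang92}. Obtaining uniformity from monotonicity is the idea of P\'olya's theorem, used in regression by \citet{Bickel75} among others. Moment bounds over geometrically growing scales go back to \citet{Huber67}, and the closing step of the proof follows \citet{PP89}.

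Our contribution is to reduce the theorem to statements about one coefficient vector at a time, and to prove these directly. To see how, suppose that the covariates are bounded by $K$. Changing the coefficients by $\eps$ then changes the linear predictor by at most $K\eps$, for every subject and at every time. Its effect therefore lies between those of lowering and raising the intercept by $K\eps$. Thus the estimating function bounds its own oscillation, whatever the weights, and pointwise convergence is automatically uniform. What remains is a strong law and a single mean-square bound for weighted averages.

\section{Model and Estimation}\label{sec:model}

\subsection{The model}

Let $T>0$ be a failure time with survival function $S$. Let $\bX=\{X(t):t\ge0\}$ be a covariate path and $Z$ an instrument. Both $X(t)$ and $Z$ take values in $\mathbb R^{p+1}$ and have first coordinate $1$. Given $\bX$, the time $T$ has a density $f(\cdot\mid\bX)$ and is independent of $Z$. For a fixed $q\in(0,1)$, the model is
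\begin{equation}\label{eq:model}
\pr\{\tau(\bo)\le1\mid\bX\}=q,\qquad \tau(\beta)=\int_0^T\exp\{\beta'X(t)\}\,dt .
\end{equation}
Write $V=(T,\{X(t):t\le T\},Z)$ for the uncensored record of a subject, and put
\[
m_\beta(V)=Z\,[\,I\{\tau(\beta)>1\}-(1-q)\,],\qquad U(\beta)=E\,m_\beta(V).
\]
Then $U(\bo)=0$ by \eqref{eq:model}.

\subsection{The estimation procedure}

The censoring time $C>0$ is absolutely continuous and independent of $V$, with survival function $G$. Put $Y=\min(T,C)$ and $\Delta=I(T\le C)$. As in GGR, the method rests on the identity $E\{\Delta/G(T)\mid T\}=1$, which requires $G(T)>0$ almost surely. We assume this throughout.

For $n$ independent subjects, let $R_i(t)=I(Y_i\ge t)$ and $R(t)=\sum_iR_i(t)$. Almost surely there are no ties, and the Kaplan--Meier estimator of $G$ is
\[
\hat G(t)=\prod_{i:\,Y_i\le t,\ \Delta_i=0}\{1-1/R(Y_i)\}.
\]
For a function $h$ of $V$, define, with $0/0=0$,
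\[
\hat\mu(h)=\frac1n\sum_{i=1}^n\frac{\Delta_i\,h(V_i)}{\hat G(Y_i)},\qquad U_n(\beta)=\hat\mu(m_\beta).
\]
The estimator $\hat\beta$ is any measurable minimizer of the Euclidean norm $\|U_n(\beta)\|$ over a parameter set $\mathcal B$. The minimum is attained because $U_n$ takes finitely many values.

\section{Asymptotic Properties}\label{sec:asymptotics}

Let $\Lambda=-\log G$, and define
\begin{gather*}
N_i(t)=(1-\Delta_i)I(Y_i\le t),\qquad M_i(t)=N_i(t)-\int_0^tR_i\,d\Lambda,\\
r(t)=\pr(Y\ge t)=S(t)G(t),\qquad u(t)=E\{m_{\bo}(V)I(T\ge t)\}.
\end{gather*}
The conditions are as follows.
\begin{enumerate}
\item[(A1)] For some constant $K$, $\|Z\|\le K$ and $\|X(t)\|\le K$ for all $t$.
\item[(A2)] The set $\mathcal B$ is bounded, $\bo$ is an interior point, and $U$ has no other zero in the closure of $\mathcal B$.
\item[(A3)] $E\{1/G(T)\}<\infty$.
\item[(A4)] $U$ has a nonsingular derivative $A$ at $\bo$.
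\end{enumerate}

\begin{thm}\label{thm1}
Under the model of Section~\ref{sec:model} and (A1)--(A4), the following hold as $n\to\infty$.
\begin{enumerate}
\item $\hat\beta\to\bo$ almost surely. This part needs only (A1) and (A2).
\item $n^{1/2}U_n(\bo)$ converges in distribution to $N(0,\Psi)$, where $\Psi=E(\eta_1\eta_1')$ and
\[
\eta_i=\frac{\Delta_i\,m_{\bo}(V_i)}{G(Y_i)}+\int_0^\infty\frac{u(t)}{r(t)}\,dM_i(t).
\]
\item $n^{1/2}(\hat\beta-\bo)$ converges in distribution to $N\{0,A^{-1}\Psi(A^{-1})'\}$.
\end{enumerate}
\end{thm}

We prove the theorem in the Appendix. It is Theorem~1 of GGR after corrections, without which that statement is false. We list the differences.

\medskip\noindent\emph{Conditions.}
We assume nothing beyond what the proofs of GGR use, but their list of conditions is incomplete. Their proofs take the zero of $U$ to be unique. This follows from (A4) when $\mathcal B$ is small enough, but not in general (Section~\ref{sec:ex1}). Their third condition, that $\pr(Y>\tilde y)>0$ for some $\tilde y>0$, always holds and does not suffice (Section~\ref{sec:ex2}). Their proof takes $G$ to be bounded away from zero. Our (A3) is weaker than that, and says exactly that the first term of $\eta_i$ is square integrable. Convexity of $\mathcal B$ is not needed.

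GGR use $A$ as the value at $\bo$ of a continuous derivative of $U$ on $\mathcal B$, whereas we need the derivative at $\bo$ only. To recover their expression for it, define $\theta=\theta(\bX,\beta)$ by $\int_0^\theta\exp\{\beta'X(t)\}dt=1$, so that $U(\beta)=E[Z\{q-\pr(T\le\theta\mid\bX)\}]$. Differentiating under the expectation at $\beta=\bo$ gives
\begin{equation}\label{eq:A}
A=-E\Big\{Zf(\theta\mid\bX)\frac{\partial\theta}{\partial\beta'}\Big\},\qquad
\frac{\partial\theta}{\partial\beta'}=-\frac{\int_0^\theta X(t)'\exp\{\beta'X(t)\}\,dt}{\exp\{\beta'X(\theta)\}} .
\end{equation}
Dominated convergence justifies this if, for instance, $f$ is bounded and, almost surely, $f(\cdot\mid\bX)$ and $X(\cdot)$ are continuous at $\theta(\bX,\bo)$.

\medskip\noindent\emph{Formulas.}
\begin{enumerate}
\item[(i)] GGR center $I\{\tau(\beta)>1\}$ at $q$ rather than $1-q$. The two agree for the median. Otherwise their estimating function has the nonzero limit $(1-2q)E(Z)$ at $\bo$.
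\item[(ii)] GGR subtract the integral in $\eta_i$. This integral has covariance $\Gamma=\int uu'r^{-1}d\Lambda$. On $\{\Delta_i=1\}$ it equals $-\int_0^{T_i}(u/r)\,d\Lambda$, so its covariance with the first term is $-\Gamma$. The printed sign therefore gives $\Psi+4\Gamma$ in place of $\Psi$.
\item[(iii)] The transpose in Part 3 is needed because $A$ need not be symmetric. We have also corrected the compensator in $M_i$ and the derivative of $\theta$ in \eqref{eq:A}.
\end{enumerate}

\section{Examples}\label{sec:examples}

Both examples satisfy the four conditions listed by GGR. They have $p=1$, a time-invariant covariate $X=(1,\tilde X)'$, an instrument $Z=(1,\tilde Z)'$, and $q=1/2$, so that correction (i) plays no role. The proof of Theorem~\ref{thm1} does not depend on them.

\subsection{A second zero}\label{sec:ex1}

Let $\tilde X$ equal $-1,0,3$ with probabilities $1/2,1/4,1/4$, and let $\tilde Z=I(\tilde X\ne0)$, so that $\mathrm{cov}(\tilde Z,\tilde X)=1/16>0$. Let $\log T$ be uniform on $(-1,1)$ and independent of $\tilde X$. Let $C$ be uniform on $(3,4)$, so that nobody is censored. Then $\bo=0$, and we take $\mathcal B=(-2,2)^2$. With $\psi(x)=\max\{-1,\min(x,1)\}$ we have $U(\beta)=E\{Z\psi(\beta'X)\}/2$, and hence
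\[
\det A=1/64,\qquad U(0,b)=\{\psi(3b)-2\psi(b)\}\,(1,1)'/8 .
\]
The factor in braces is positive at $b=1/3$, zero at $b=1/2$ and negative at $b=1$.

Suppose that a sequence of minimizers $\hat\beta$ tends to $0$. Part 1 of the Appendix shows, without using uniqueness, that $U_n\to U$ uniformly on $\mathcal B$. So, for large $n$, as $b$ runs from $1/3$ to $1$, the second coordinate of $U_n(\hat\beta_0,b)$ passes from above to below that of $U_n(\hat\beta)$. It moves on a lattice of spacing $1/n$ and descends one step at a time, so the two are equal for some $b$. The difference between the two coordinates of $U_n$ involves only subjects with $\tilde X=0$, and does not depend on $b$. Thus $(\hat\beta_0,b)$ is also a minimizer, and these minimizers do not converge to $\bo$.

\subsection{Heavy censoring}\label{sec:ex2}

Let $\tilde Z=\tilde X$ be Bernoulli$(1/2)$, and let $T$ and $C$ be exponential with rates $1$ and $2$, all three independent. The first coordinate of $U_n(\bo)$ is $\hat\mu(1)/2-\hat\mu\{I(T\le\log2)\}$. The subtracted term is the Kaplan--Meier estimate of $1-S(\log 2)$, and so equals $1/2+O_p(n^{-1/2})$ \citep{BC74}. Let $\xi_k$ indicate that the $k$th largest observation is censored. The $\xi_k$ are independent Bernoulli$(2/3)$ variables, and the description of the weights in the Appendix gives
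\[
1-\hat\mu(1)=\frac{\xi_1}{n}\prod_{k=2}^n\Big(\frac{k}{k-1}\Big)^{\xi_k}.
\]
The logarithm of the product has mean $(2/3)\log n$ and bounded variance. Hence $1-\hat\mu(1)$ is of exact order $n^{-1/3}$ in probability on $\{\xi_1=1\}$, and $n^{1/2}U_n(\bo)$ is not even tight.

\section{Summary}

We have proved the three conclusions of the theorem of GGR, in corrected form, from the classical limit theorems for independent observations and the variance formula for counting-process martingales. One finite-net argument supplies all the uniformity in $\beta$, both for consistency and for local linearity. One mean-square bound gives both the limit law of the estimating function and the control of its increments, on the whole time axis. The uniformity argument uses little about $\tau(\beta)$ beyond its monotonicity in the linear predictor, and it asks for no smoothness of the covariate paths. We have not considered the augmented estimator of GGR.

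\appendix
\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm1}}

We begin with the two observations on which all three parts rest.

\medskip\noindent\emph{The weights.}
Give each subject weight $1$ at time $0$. A subject who fails keeps its current weight, and a subject who is censored divides its weight equally among the others still at risk. A censoring at time $t$ multiplies their weights by $R(t)/\{R(t)-1\}$. Hence each subject at risk at $t$ carries weight $1/\hat G(t-)$ just before $t$, and the final weights are $\Delta_i/\hat G(Y_i)$. Weight is lost only if the last subject at risk is censored. In particular, $\hat\mu(1)\le1$.

\medskip\noindent\emph{The intercept.}
Let $a=(K,0,\dots,0)'$, and consider maps $F:\mathbb R^{p+1}\to\mathbb R^{p+1}$ such that
\begin{equation}\label{eq:osc}
\|F(x)-F(y)\|\le a'\{F(y+\eps a)-F(y-\eps a)\}\qquad\text{whenever }\|x-y\|\le\eps .
\end{equation}
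If $\|x-y\|\le\eps$, then $|(x-y)'X(t)|\le K\eps=\eps a'X(t)$ for all $t$. So both $\tau(x)$ and $\tau(y)$ lie between $\tau(y-\eps a)$ and $\tau(y+\eps a)$. Since $\|Z\|\le K=a'Z$, the map $\beta\mapsto m_\beta(V)$ satisfies \eqref{eq:osc}. The property is preserved by sums with nonnegative weights, so $U_n$ has it. So does $x\mapsto\{U_n(\bo+sx)-U_n(\bo)\}/s$, for every $s>0$.

\begin{lem}\label{lem}
Let $F_n$ be random maps satisfying \eqref{eq:osc}, and let $F$ be continuous and nonrandom. If $F_n(x)\to F(x)$ almost surely for each $x$, then $F_n\to F$ uniformly on bounded sets, almost surely. The same holds for convergence in probability.
\end{lem}

\begin{proof}
Fix a bounded set and $\eps\in(0,1)$, and choose a finite $\eps$-net in the set. Let $d_n$ be the maximum of $\|F_n-F\|$ over the points $y$ and $y\pm\eps a$, with $y$ in the net. Let $\omega$ be the modulus of continuity of $F$ on the $K$-neighborhood of the set. Comparing $x$ with its nearest net point, \eqref{eq:osc} gives
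\[
\sup_x\|F_n(x)-F(x)\|\le K\{2d_n+\omega(2K\eps)\}+d_n+\omega(\eps).
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\noindent\emph{Part 1:}
Fix $t$ with $S(t)>0$. Then $r(t)>0$, because $G(T)>0$ almost surely. By the classical Glivenko--Cantelli theorem, $R/(nr)\to1$ uniformly on $[0,t]$. Since $E\,dN_i=r\,d\Lambda$, the strong law gives, almost surely,
\begin{equation}\label{eq:G}
-\log\hat G(t)=\{1+o(1)\}\,\frac1n\sum_i\int_0^t\frac{dN_i}{r}\longrightarrow\Lambda(t).
\end{equation}
As $\hat G$ is monotone and $G$ is continuous, $\hat G\to G$ uniformly on $[0,t]$. For $0\le h\le1$, dropping the terms with $T_i>t$ shows that, almost surely,
\[
\liminf_n\hat\mu(h)\ge\lim_n\frac1n\sum_i\frac{\Delta_ih(V_i)I(T_i\le t)}{G(T_i)}=E\{h(V)I(T\le t)\}.
\]
Letting $S(t)\downarrow0$ gives $\liminf\hat\mu(h)\ge Eh$. The same holds for $1-h$, and $\hat\mu(1)\le1$. Hence $\hat\mu(h)\to Eh$ almost surely, and by linearity this extends to every bounded $h$. In particular $U_n(\beta)\to U(\beta)$ almost surely for each $\beta$.

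The function $\tau(\cdot)$ is continuous, and $\pr\{\tau(\beta)=1\}=0$ because $T$ has a density given $\bX$. So $\beta\mapsto m_\beta(V)$ is almost surely continuous at each given point, and $U$ is continuous. Lemma~\ref{lem} and $\|U_n(\hat\beta)\|\le\|U_n(\bo)\|$ now give
\[
\|U(\hat\beta)\|\le2\sup_{\beta\in\mathcal B}\|U_n(\beta)-U(\beta)\|\longrightarrow0
\]
almost surely. Every limit point of $\hat\beta$ is thus a zero of $U$, and $\hat\beta\to\bo$ by (A2).

\medskip\noindent\emph{Part 2:}
Let $\mathcal F_t$ be generated by $V_1,\dots,V_n$ and by the processes $N_i$ up to time $t$. Since censoring is independent of the $V_i$, the $N_i$ have the continuous compensators $\int R_i\,d\Lambda$, and they have no common jumps. We use two textbook facts about predictable integrands $H_i$ \citep[Chapter~II]{ABGK93}. First, $E\int H_i\,dN_i=E\int H_iR_i\,d\Lambda$ if $H_i\ge0$. Second,
\begin{equation}\label{eq:iso}
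E\Big\|\sum_i\int H_i\,dM_i\Big\|^2=\sum_iE\int\|H_i\|^2R_i\,d\Lambda
\end{equation}
if the right side is finite, and the integrals then have mean zero given $\mathcal F_0$. Integrals run over $\{t:S(t)>0\}$, and integrands indexed by $i$ are taken to vanish after $Y_i$. Note that $d\Lambda/G=d(1/G)$.

Let $h$ be a bounded vector-valued function of $V$. Put $h_i=h(V_i)$, $\bar h(t)=E\{h(V)\mid T\ge t\}$, and
\[
\eta_i(h)=h_i-\int H_i^o\,dM_i,\qquad H_i^o(t)=\frac{h_i-\bar h(t)}{G(t)} .
\]
Direct integration gives $\int dM_i/G=1-\Delta_i/G(Y_i)$. For $h=m_{\bo}$ we have $\bar h/G=u/r$, and so $\eta_i(m_{\bo})=\eta_i$. By \eqref{eq:iso}, and because a variance is at most a second moment,
\begin{equation}\label{eq:var}
E\eta_1(h)=Eh,\qquad
E\|\eta_1(h)\|^2\le E\|h\|^2+\int E\{\|h\|^2I(T\ge t)\}\frac{d\Lambda(t)}{G(t)}=E\frac{\|h\|^2}{G(T)} .
\end{equation}
We shall find numbers $\eps_n\to0$, not depending on $h$, such that
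\begin{equation}\label{eq:key}
n^{-1}E\Big\|n\hat\mu(h)-\sum_i\eta_i(h)\Big\|^2\le\eps_n^2\,\sup\|h\|^2 .
\end{equation}
Part 2 then follows from the central limit theorem on taking $h=m_{\bo}$.

To prove \eqref{eq:key}, assume $\|h\|\le1$. Let $\hat h_i(t)$ be the average of $h_j$ over the subjects $j\ne i$ at risk at $t$, with $\hat h_i(t)=h_i$ if there are none. Put $H_i(t)=\{h_i-\hat h_i(t)\}/\hat G(t-)$, which is predictable. When subject $i$ is censored at $t$ and passes on its weight, the weighted sum of the $h_j$ decreases by $H_i(t)$. Therefore
\[
n\hat\mu(h)=\sum_ih_i-\sum_i\int H_i\,dN_i-\ell,\qquad
\ell=\sum_i\int\frac{h_i\,I\{R(t)=1\}}{\hat G(t-)}\,dN_i(t),
\]
where $\ell$ accounts for the lost weight and consists of at most one jump. The leave-one-out means of a list of vectors average to its overall mean, so $\sum_iR_iH_i\equiv0$. We may thus replace $dN_i$ by $dM_i$ in the middle sum, which yields the exact identity
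\[
n\hat\mu(h)-\sum_i\eta_i(h)=-\sum_i\int(H_i-H_i^o)\,dM_i-\ell .
\]

Write $E_t$ for expectation given $Y_1\ge t$, and put $L=G(t)/\hat G(t-)$. By the two facts above and the symmetry among subjects, the left side of \eqref{eq:key} is at most
\[
2\int E_t\big\{\|(L-1)(h_1-\hat h_1)+\bar h-\hat h_1\|^2+L^2I(R=1)\big\}\,\frac{S}{G}\,d\Lambda .
\]
Given the set of subjects at risk at $t$, their $h_j$ are independent with mean $\bar h(t)$. So the conditional mean of $\|\bar h-\hat h_1\|^2$ is at most $1/(R-1)$ if $R\ge2$, and at most $4/R$ in every case. Also $\|h_1-\hat h_1\|\le2$ and $L^2I(R=1)\le2(L-1)^2+2/R$. Hence \eqref{eq:key} holds with
\[
\eps_n^2=20\int E_t\{(L-1)^2+1/R\}\,\frac SG\,d\Lambda .
\]
The measure $(S/G)\,d\Lambda$ has total mass $E\{1/G(T)\}-1$, which is finite by (A3). For each $t$, almost surely $R\to\infty$ and, by \eqref{eq:G}, $L\to1$. It therefore suffices to show that $E_tL^3\le6$. The integrand is then bounded, and it tends to zero by uniform integrability, so that $\eps_n\to0$.

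Let $R^*=\sum_{j\ge2}R_j$ and $N^*=\sum_{j\ge2}N_j$, which are independent of $Y_1$. If $Y_1\ge t$, then $1/\hat G(t-)$ is the product of $1+1/R^*(v)$ over the jump times $v<t$ of $N^*$. The values of $R^*$ at these times are distinct integers in $\{1,\dots,n-1\}$. Every factor of the telescoping product
\[
\prod_{k=1}^{n-1}\frac{(1+1/k)^3}{1+3/k}=\frac{6n^2}{(n+1)(n+2)}<6
\]
exceeds $1$. Hence $\hat G(t-)^{-3}\le6\,\Pi(t)$, where $\Pi(t)$ is the product of $1+3/R^*(v)$ over the jump times $v\le t$ of $N^*$. The process $\Pi$ is bounded for fixed $n$ and satisfies $d\Pi(v)=3\,\Pi(v-)\,dN^*(v)/R^*(v)$. So $E\Pi(t)\le1+3\int_0^tE\Pi\,d\Lambda$, and Gronwall's inequality gives $E\Pi(t)\le e^{3\Lambda(t)}=G(t)^{-3}$. Thus $E_tL^3\le6$, as required.

\medskip\noindent\emph{Part 3:}
We first show that, for any random $b_n\to\bo$ in probability,
\begin{equation}\label{eq:lin}
U_n(b_n)=U_n(\bo)+A(b_n-\bo)+o_p\big(n^{-1/2}+\|b_n-\bo\|\big).
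\end{equation}
Let $s_n$ be the smallest of the numbers $2^jn^{-1/2}$, $j=0,1,\dots$, that is at least $\|b_n-\bo\|$. Then $s_n\le n^{-1/2}+2\|b_n-\bo\|=o_p(1)$. Fix $x$, and put
\[
g_s=m_{\bo+sx}-m_{\bo},\qquad D_n(s)=\hat\mu(g_s)-Eg_s,\qquad \sigma(s)^2=E\{\|g_s\|^2/G(T)\}.
\]
We have $\|g_s\|\le K$, and $g_s\to0$ almost surely as $s\to0$. So $\sigma(s)\to0$ by (A3) and dominated convergence. By \eqref{eq:var} and \eqref{eq:key}, $E\|D_n(s)\|\le n^{-1/2}\{\sigma(s)+K\eps_n\}$. Apply Markov's inequality at each $s=2^jn^{-1/2}\le\delta$ and sum over $j$. For all $c,\delta>0$ this gives
\[
\pr\{\|D_n(s_n)\|>c\,s_n\}\le\pr(s_n>\delta)+\frac2c\Big\{\sup_{0<s\le\delta}\sigma(s)+K\eps_n\Big\}.
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $D_n(s_n)/s_n=o_p(1)$. By (A4),
\[
F_n(x):=\frac{U_n(\bo+s_nx)-U_n(\bo)}{s_n}=\frac{D_n(s_n)}{s_n}+\frac{U(\bo+s_nx)}{s_n}\longrightarrow Ax
\]
in probability. By Lemma~\ref{lem} the convergence is uniform on $\|x\|\le1$, and the choice $x=(b_n-\bo)/s_n$ gives \eqref{eq:lin}.

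Now take $b_n=\bo-A^{-1}U_n(\bo)$. By Part 2, $b_n-\bo=O_p(n^{-1/2})$. So $b_n\in\mathcal B$ with probability tending to one, and $U_n(b_n)=o_p(n^{-1/2})$ by \eqref{eq:lin}. Since $\hat\beta$ is a minimizer, $U_n(\hat\beta)=o_p(n^{-1/2})$ as well. By Part 1 we may also apply \eqref{eq:lin} to $\hat\beta$, which gives
\[
\hat\beta-\bo=-A^{-1}U_n(\bo)+o_p\big(n^{-1/2}+\|\hat\beta-\bo\|\big).
\]
Taking norms shows that $\hat\beta-\bo=O_p(n^{-1/2})$. Hence $n^{1/2}(\hat\beta-\bo)=-A^{-1}n^{1/2}U_n(\bo)+o_p(1)$, and Part 2 completes the proof. \qed

\end{document}
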